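\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3.3cm]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\suc}{Success}
\DeclareMathOperator{\supp}{supp}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\EA}{\mathrm{EA}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
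\newcommand{\cD}{\mathcal{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\tW}{\widetilde{W}}

\title{Optimality of the meta-converse for broadcast channel simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-shot simulation of a classical broadcast channel with $k$ receivers, each of whom shares independent randomness with the sender and gets one noiseless message. We show that the meta-converse for this task can be rounded at a cost per receiver that does not depend on $k$. Any feasible point with message sizes $M_i$ can be reproduced with sizes $M_i'$ exactly, up to \emph{independent} erasures of probability $M_i/(M_i+M_i')$. A second rounding retains a fraction $\prod_i(1-\ee^{-M_i'/(21M_i)})$ of the meta-converse success probability. For $M_i\ge2$ this is optimal in the worst case up to five bits per receiver, and for two receivers we replace $21$ by the optimal constant $1$. Thus $\log\log(k/\eps)+O(1)$ extra bits per receiver give the ratio $1-\eps$, and some channels need that many. We also prove that, for one receiver, it is NP-hard to approximate the success probability within a ratio $1-\ee^{-1}+\eps$, which answers a question of Oufkir, Fawzi and Berta. If two receivers may also share randomness with each other, every constant ratio is NP-hard.
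\end{abstract}

\section{Introduction}

\subsection{Motivation}

In channel simulation, noiseless messages and shared randomness are used to imitate a given noisy channel. For many independent uses, the optimal rate is the capacity of that channel~\cite{BSST}. For a single use there is a linear programming bound, the meta-converse, which is the value attained with non-signaling assistance~\cite{CLMW,CRBT}. Oufkir, Fawzi and Berta~\cite{OFB} showed that this bound is nearly achievable: a solution with $M$ messages can be rounded to a code with $M'$ messages that keeps a fraction $1-(1-1/M)^{M'}$ of its success probability. This gives a $(1-\ee^{-1})$-approximation algorithm, parallel to the one of Barman and Fawzi for channel coding~\cite{BF}. Among the questions at the end of~\cite{OFB} are whether such rounding extends to networks, and whether a better ratio is computationally hard. This paper treats both.

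The network we study is the broadcast channel, in the model of Cao, Ramakrishnan, Berta and Tomamichel~\cite{CRBT}. Each receiver holds a random list of symbols, and the lists are independent. The sender must point to one entry of every list so that the chosen tuple has a prescribed joint distribution. Rejection sampling, run for one receiver after another, would require bounds on conditional probabilities that the meta-converse does not supply. The one-shot bounds of~\cite{CRBT,CGB} use multipartite convex splitting instead, and Liu, Yassaee and Verd\'u~\cite{LYV} approach the same selection problem through mutual covering. For a feasible point of the meta-converse, the second moment calculation behind convex splitting gives the error term $\prod_i(1+M_i/M_i')-1$. To make it small, each of the $k$ receivers needs about $\log k$ extra bits.

Our starting point is that the constraints of the broadcast meta-converse say precisely that every output distribution is \emph{spread}, in the sense of Talagrand~\cite{Tal}. This notion underlies the improved sunflower bounds~\cite{ALWZ} and the fractional Kahn--Kalai theorem~\cite{FKNP}. Those theorems show that a random set \emph{contains} some member of a spread family. For simulation we need to \emph{sample} from the family, with a separate budget and a separate guarantee for every receiver.

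\subsection{Overview of results}

All channels are classical with finite alphabets. Let $\tW$ be feasible for the meta-converse with sizes $M_1,\dots,M_k$. Let $M_1',\dots,M_k'$ be the sizes available to the code, and put $t_i=M_i'/M_i$.

\begin{itemize}
\item \textbf{Independent erasures} (Proposition~\ref{prop:erasure}). One can simulate $\tW$ exactly, except that receiver $i$ fails with probability $1/(1+t_i)$. The failures are independent of each other and of the simulated output, however strongly the outputs are correlated.

\item \textbf{Approximation ratio} (Proposition~\ref{prop:meta} and Corollary~\ref{cor:ratio}). For every $k$ and every channel $W$,
\[
\suc^{\SR}(W,\bM')\ \ge\ \prod_{i=1}^k\Big(1-\ee^{-t_i/21}\Big)\,\suc^{\MC}(W,\bM).
\]
For $k=2$ the constant $21$ can be replaced by $1$. The meta-converse also bounds codes in which the sender shares an independent entangled state with each receiver, so the inequality limits their advantage too.

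\item \textbf{Individual errors} (Proposition~\ref{prop:local}). With $\log\log(1/\eps_i)+O(1)$ extra bits, receiver $i$ fails with probability at most $\eps_i$. This holds for all receivers at once, and the constant does not depend on $k$.

\item \textbf{Tightness} (Lemma~\ref{lem:tight}). No ratio above $\prod_i[1-(1-1/M_i)^{M_i'}]$ holds for all channels. For $M_i\ge2$, five further bits per receiver close the gap to our guarantee. So, up to these bits, no broadcast channel has a worse ratio than a product of $k$ unrelated worst-case channels.

\item \textbf{Hardness} (Proposition~\ref{prop:hard}). For fixed $k$ and $t_i$, it is NP-hard to distinguish perfect simulation with sizes $\bM$ from success at most $\prod_i(1-\ee^{-t_i})+\eps$ with sizes $\bM'$. For $k=1$ this matches the algorithm of~\cite{OFB} at every $t_1$. If two receivers also share randomness with each other, it is NP-hard to distinguish success $1$ from success $\eps$, even with any constant number of extra bits.
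\end{itemize}

We borrow several ideas. The resampling step in Lemma~\ref{lem:round} is a weighted form of the proofs of the spread lemma by Rao, Tao, and Mossel, Niles-Weed, Sun and Zadik~\cite{Rao,Tao,MNSZ}. For equal $t_i$ and additive error, the $\log\log(k/\eps)$ bound can already be extracted from those arguments. Proposition~\ref{prop:local} is close in spirit to the selector process theorems of Park and Pham~\cite{PP,Pham}. Domination problems like Lemma~\ref{lem:thin} go back to Talagrand~\cite{Tal}. We recall the device of testing a spread measure against squared Fourier coefficients from recent work of C.~Li on the fractional form of Talagrand's convexity problem~\cite{Li}, and we claim no priority for it. The case $k=2$ adapts the proof by Lubetzky and Zhao~\cite{LZ} of Kahn's bound on independent sets~\cite{Kahn}. The hardness proof is Feige's reduction~\cite{Feige}, started from a symmetric instance so that a cover becomes an exact simulation.

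\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, and $\log$ has base two. For distributions, $1-\|p-q\|_{\TV}=\sum_y\min(p(y),q(y))$. A broadcast channel $W(y|x)$ has inputs in $\cX$ and outputs $y=(y_1,\dots,y_k)$ in $\cY=\cY_1\times\dots\times\cY_k$. Its marginal on $S\subseteq[k]$ is $W(y_S|x)$.

Let $\cV$ be the disjoint union of $\cY_1,\dots,\cY_k$. Its elements are called \emph{symbols}. A \emph{word} is a subset of $\cV$ with at most one symbol from each $\cY_i$, and we identify $y\in\cY$ with a word of size $k$. For a function $f$ on $\cV$, put $f^T=\prod_{v\in T}f(v)$. Numbers $t_i$ indexed by receivers define the function $t(v)=t_i$ for $v\in\cY_i$.

Given weights $\zeta:\cV\to[0,\infty)$, a random word $R$ is \emph{$\zeta$-spread} if
\[
\pr{T\subseteq R}\le\zeta^T\qquad\text{for every word }T.
\]
Symbols of weight zero never occur in such a word, and we discard them. An \emph{array} is a map $N:\cV\to\{0,1,2,\dots\}$, and $\supp N=\{v:N(v)>0\}$. A \emph{Poisson array with intensities $t_i$} has independent Poisson entries with means $t(v)\zeta(v)$.

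\section{Simulation of broadcast channels}

\subsection{Shared-randomness assistance}

A shared-randomness (SR) code of size $\bM=(M_1,\dots,M_k)$ uses independent random variables $S_1,\dots,S_k$. The sender sees the input $x$ and all the $S_i$, and sends $j_i\in[M_i]$ to receiver $i$. That receiver produces its output from $j_i$ and $S_i$. Everyone may use private randomness. If $\tW$ is the resulting channel, the success probability of the code is
\[
1-\max_{x}\big\|\tW(\cdot|x)-W(\cdot|x)\big\|_{\TV}.
\]
Its supremum over codes is $\suc^{\SR}(W,\bM)$. We write $\suc^{\EA}$ when each $S_i$ is replaced by an entangled state between the sender and receiver $i$, these $k$ states being in tensor product. We write $\suc^{\CR}$ for the different model in which all parties see one common random variable.

\subsection{Non-signaling assistance and the meta-converse}

Both SR and EA codes define a conditional distribution $B(j,y|x,j')$, where $j$ is the tuple of messages sent and $j'$ the tuple delivered. It has two properties:
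\begin{enumerate}
\item[(i)] for each $i$, the sum $\sum_{y_i}B(j,y|x,j')$ does not depend on $j_i'$;
\item[(ii)] $\sum_jB(j,y|x,j')=\prod_iq_i(y_i|j_i')$ for some channels $q_i$.
\end{enumerate}
Thus nobody can signal, and the receivers are independent until they hear from the sender. The simulated channel is $\tW(y|x)=\sum_jB(j,y|x,j)$. Let $\suc^{\NS}$ be the optimum over all $B$ satisfying (i) and (ii). The meta-converse is the program
\begin{align}\label{eq:mc}
\begin{aligned}
\suc^{\MC}(W,\bM)=\max_{\tW,\,\zeta\ge0}\ &1-\max_x\big\|\tW(\cdot|x)-W(\cdot|x)\big\|_{\TV}\\
\text{s.t. }\ &\tW\text{ is a broadcast channel},\\
&\tW(y_S|x)\le\textstyle\prod_{i\in S}\zeta(y_i)\quad\forall x,\ S\subseteq[k],\ y_S,\\
&\textstyle\sum_{v\in\cY_i}\zeta(v)=M_i\quad\forall i.
\end{aligned}
\end{align}
The middle constraint says that $\tW(\cdot|x)$ is $\zeta$-spread for every $x$. For $k=1$ this is the linear program of~\cite{CLMW,OFB}. For $k\ge2$ it is not linear, although the question whether $W$ itself is feasible is convex in the variables $\ln\zeta(v)$.

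\begin{lemma}
For all $W$ and $\bM$, we have $\suc^{\SR}\le\suc^{\EA}\le\suc^{\NS}\le\suc^{\MC}$.
\end{lemma}

\begin{proof}
Only the last inequality needs an argument. Put $\zeta(v)=\sum_{m\in[M_i]}q_i(v|m)$ for $v\in\cY_i$. These weights sum to $M_i$ on $\cY_i$. By (i), summing $B$ over the outputs outside $S$ gives a function $B(j,y_S|x,j'_S)$. By (ii),
\[
\tW(y_S|x)=\sum_jB(j,y_S|x,j_S)\le\sum_{j'_S}\sum_jB(j,y_S|x,j'_S)=\prod_{i\in S}\zeta(y_i).\qedhere
\]
\end{proof}

The program has a constraint for each of the $2^k$ sets of receivers, and a code must cope with all of them at once. This leads to the question:
\begin{center}
\emph{Does the cost of rounding, per receiver, grow with the number of receivers?}
\end{center}

\subsection{Rounding}

Our first rounding shows that it does not, in a strong sense.

\begin{proposition}\label{prop:erasure}
Let $\tW$ be feasible for \eqref{eq:mc} with size $\bM$. For every $\bM'$ there is an SR code of size $\bM'$ with the following property. On every input $x$, the sender obtains $Y\sim\tW(\cdot|x)$ and bits $c_1,\dots,c_k$ such that
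\begin{itemize}
\item $Y,c_1,\dots,c_k$ are independent, and $\pr{c_i=0}=M_i/(M_i+M_i')$;
\item receiver $i$ outputs $Y_i$ whenever $c_i=1$.
\end{itemize}
\end{proposition}

One more message per receiver lets the sender announce $c_i=0$. The code then simulates exactly $\tW$ followed by $k$ independent erasure channels. The proof rests on the next lemma.

\begin{lemma}\label{lem:thin}
Let $R$ be a $\zeta$-spread random word and let $t_1,\dots,t_k>0$. Form $X\subseteq R$ by keeping each $v\in R$ independently with probability $t(v)/(1+t(v))$. Let $N$ be a random array with means $\lambda(v)=t(v)\zeta(v)$. Assume that its restrictions to $\cY_1,\dots,\cY_k$ are independent, and that the covariance matrix of each restriction is at most $\operatorname{diag}(\lambda)$ in the positive semidefinite order. Then $X$ and $N$ can be coupled so that $X\subseteq\supp N$.
\end{lemma}

\begin{proof}
Let $\cD$ be a family of subsets of $\cV$ that is closed under taking subsets. Put $g=\one\{\supp N\in\cD\}$ and $p=\E g$. By Lemma~\ref{lem:hall}, it is enough to show that $\pr{X\in\cD}\ge p$. For a word $T$, define
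\[
\alpha(T)=\E\Big[g\prod_{v\in T}\Big(\frac{N(v)}{\lambda(v)}-1\Big)\Big],\qquad\text{so that }\alpha(\emptyset)=p.
\]
Consider the random variables $\prod_{v\in T}(N(v)-\lambda(v))/\sqrt{\lambda(v)}$, indexed by words. Their Gram matrix is $\bigotimes_i(1\oplus C_i)$, where $C_i$ is the $i$th covariance matrix conjugated by $\operatorname{diag}(\lambda)^{-1/2}$. This matrix is at most the identity, so Bessel's inequality applies and gives
\begin{equation}\label{eq:bessel}
\sum_T\lambda^T\alpha(T)^2\le\E g^2=p.
\end{equation}

For $v\in R$, let $\psi(v)=1$ if $v$ is kept and $\psi(v)=-t(v)$ otherwise. Given $R$, these variables are independent, with mean $0$ and second moment $t(v)$. Define a function of $(R,X)$ by
\[
h=\sum_{T\subseteq R}\alpha(T)\,\psi^T=\E_N\Big[g\prod_{v\in R}\Big(1+\psi(v)\Big(\frac{N(v)}{\lambda(v)}-1\Big)\Big)\Big],
\]
where $\E_N$ averages over $N$ with $(R,X)$ held fixed. For $v\in X$ the factor on the right is $N(v)/\lambda(v)$. The integrand therefore vanishes unless $X\subseteq\supp N$ and $\supp N\in\cD$. Hence $h=0$ whenever $X\notin\cD$.

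The first expression for $h$ gives $\E h=p$. Together with spreadness and \eqref{eq:bessel}, it also gives
\[
\E h^2=\sum_T\pr{T\subseteq R}\,t^T\alpha(T)^2\le\sum_T\lambda^T\alpha(T)^2\le p.
\]
By the Cauchy--Schwarz inequality, $p^2=(\E[h\,\one\{X\in\cD\}])^2\le p\,\pr{X\in\cD}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erasure}]
Let $\zeta$ be the weights that make $\tW$ feasible, and put $t_i=M_i'/M_i$.

\paragraph{Shared randomness} The variable $S_i$ is a list of $M_i'$ independent samples from the distribution $\zeta/M_i$ on $\cY_i$. Let $N(v)$ count the occurrences of $v$. Its mean is $\lambda(v)=t(v)\zeta(v)$, and the covariance matrix on $\cY_i$ is $\operatorname{diag}(\lambda)-\lambda\lambda^{\top}/M_i'$.

\paragraph{Encoding} On input $x$, apply Lemma~\ref{lem:thin} to $R=Y\sim\tW(\cdot|x)$, and let $c_i$ record whether $Y_i$ is kept. Extend the coupling to $(Y,c)$ by using their conditional law given $X$. The sender draws $(Y,c)$ from this joint law, conditioned on the observed $N$. If $c_i=1$, then $Y_i$ occurs in list $i$, and she sends its position. Otherwise she sends any position.

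\paragraph{Decoding} Each receiver outputs the entry at the position it is sent.
\end{proof}

\begin{corollary}
For all $W$, $\bM$ and $\bM'$,
\[
\suc^{\SR}(W,\bM')\ge\prod_{i=1}^k\frac{M_i'}{M_i+M_i'}\ \suc^{\MC}(W,\bM).
\]
\end{corollary}

\begin{proof}
Let $\gamma$ be the product. Considering the event that all $c_i=1$, we see that the simulated channel satisfies $W^{\SR}(y|x)\ge\gamma\tW(y|x)$. As in~\cite{OFB}, it follows that
\begin{equation}\label{eq:min}
\sum_y\min\big(W^{\SR}(y|x),W(y|x)\big)\ge\gamma\sum_y\min\big(\tW(y|x),W(y|x)\big).
\end{equation}
Minimize over $x$ and take $\tW$ optimal.
\end{proof}

\section{Rounding with exponentially small error}

For one receiver, the failure probability of rejection sampling decays exponentially in $M'/M$. We now recover this decay for every $k$.

\subsection{Rounding}

\begin{proposition}\label{prop:meta}
Let $\tW$ be feasible for \eqref{eq:mc}, with size $\bM$. For every $\bM'$ there is an SR code of size $\bM'$ whose channel satisfies
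\[
W^{\SR}(y|x)\ge\prod_{i=1}^k\Big(1-\ee^{-M_i'/(21M_i)}\Big)\,\tW(y|x)\qquad\forall x,y.
\]
For $k=2$, the constant $21$ can be replaced by $1$.
\end{proposition}

\begin{proposition}\label{prop:local}
Let $\tW$ be feasible for \eqref{eq:mc}, with size $\bM$, and let $\eps_1,\dots,\eps_k\in(0,1)$. Suppose that
\[
M_i'\ge16\,M_i\big(\lceil\log(1/\eps_i)\rceil+6\big)\qquad\forall i.
\]
Then there is an SR code of size $\bM'$ in which, on every input $x$, the sender obtains $Y\sim\tW(\cdot|x)$ and each receiver $i$ outputs $Y_i$ with probability at least $1-\eps_i$.
\end{proposition}

Both codes use the lists and decoders of Proposition~\ref{prop:erasure}; only the encoder changes. The sender reveals the lists to herself in rounds, and keeps track of the part of her target word that is not yet covered. The next lemma describes one round.

\begin{lemma}\label{lem:round}
Let $R$ be a $\zeta$-spread random word, and let $L_i>0$ and $a_i\ge0$. One can define, jointly with $R$, a Poisson array $N$ with intensities $L_i$ and a word $R^+\subseteq R$ such that
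\begin{enumerate}
\item[(a)] $R\setminus R^+\subseteq\supp N$;
\item[(b)] conditionally on $N$, the word $R^+$ is $\zeta$-spread;
\item[(c)] $\E\sum_{v\in R^+}a(v)\le\E\sum_{v\in R}\ln\big(1+\ee^{a(v)}/L(v)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $R$, and put $\lambda(v)=L(v)\zeta(v)$. Draw $R_0\sim\mu$ and the Poisson array $N$ independently, and set $K=N+\one_{R_0}$. If $P$ is the law of $N$, then
\[
\pr{R_0=r,\ K=n}=\mu(r)\,P(n)\,n^r/\lambda^r .
\]
So $K$ has density $Z(n)=\sum_r\mu(r)\,n^r/\lambda^r$ with respect to $P$. In particular, $\E\ln Z(K)$ is a relative entropy and is nonnegative.

Given $(R_0,N)$, draw $(R,R^+)$ according to
\[
\pr{R=r,\ R^+=T\mid R_0,N}=\frac{\mu(r)\,N^{r\setminus T}}{\lambda^r\,Z(K)}\qquad(T\subseteq r\cap R_0).
\]
The sum over $T$ is $\mu(r)K^r/(\lambda^rZ(K))$, which is the conditional probability of $R_0=r$ given $K$. Hence $R$ has law $\mu$, as required. Property (a) holds because of the factor $N^{r\setminus T}$. Property (b) holds because $R^+\subseteq R_0$ and $R_0$ is independent of $N$.

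For (c), write $a(T)=\sum_{v\in T}a(v)$. We have $\E[\ee^{a(R^+)}\mid R_0,N]=Z_a/Z(K)$, where
\[
Z_a=\sum_r\frac{\mu(r)}{\lambda^r}\sum_{T\subseteq r\cap R_0}\ee^{a(T)}N^{r\setminus T}.
\]
Jensen's inequality, used twice, gives $\E\,a(R^+)\le\E\ln Z_a-\E\ln Z(K)\le\E\ln\E[Z_a\mid R_0]$. Since $\E N^{r\setminus T}=\lambda^{r\setminus T}$,
\[
\E[Z_a\mid R_0]=\sum_{T\subseteq R_0}\frac{\ee^{a(T)}}{\lambda^T}\,\pr{T\subseteq R}\le\prod_{v\in R_0}\Big(1+\frac{\ee^{a(v)}}{L(v)}\Big).\qedhere
\]
\end{proof}

The bound in (c) controls only a total over receivers, and every receiver still in play contributes to it. We therefore let receivers start and finish at different rounds. A receiver that has not started spends a geometrically small part of its budget, which limits its effect on the others. That effect is measured by
\[
\kappa(u)=\begin{cases}2(1-u)&\text{for integers }u\le0,\\ 2\cdot3^{-u}&\text{for integers }u\ge0.\end{cases}
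\]

\begin{lemma}\label{lem:schedule}
Let $Y$ be a $\zeta$-spread random word, and put $\delta=\pr{Y\ne\emptyset}$. Let $s_i\le f_i$ be integers, and put $r_i=f_i-s_i+1$. One can define, jointly with $Y$, a Poisson array $N$ with intensities $7r_i+1$ such that $R=Y\setminus\supp N$ has the following properties.
\begin{enumerate}
\item[(a)] For every integer $s$, we have $\sum_{i:f_i=s}\pr{R\cap\cY_i\neq\emptyset}\le\delta\sum_{i=1}^k\kappa(s-s_i)$.
\item[(b)] If all $f_i$ are equal, then $R$ is $\zeta$-spread conditionally on $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We run rounds $s=\min_is_i,\dots,\max_if_i$. In round $s$, receiver $i$ is \emph{waiting} if $s<s_i$, \emph{active} if $s_i\le s\le f_i$, and \emph{retired} otherwise. We maintain a remainder, initially $Y$, which is $\zeta$-spread conditionally on the arrays of the earlier rounds.

In round $s$, first delete the symbols of retired receivers from the remainder. Then, for each value of the earlier arrays, apply Lemma~\ref{lem:round} to the conditional law of the remainder, with
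\[
(L_i,a_i)=(7,1)\ \text{ for active }i,\qquad (L_i,a_i)=(2^{s-s_i},0)\ \text{ for waiting }i.
\]
Retired receivers take no part. Draw the new array and the new remainder from their conditional law given the earlier arrays and the current remainder. The law of the new array does not depend on the earlier arrays, so the arrays of different rounds are independent. Part (b) of Lemma~\ref{lem:round} preserves conditional spreadness. The total intensity used for receiver $i$ is less than $7r_i+1$. Let $N$ be the sum of all the arrays and of one more, independent of everything else, that makes up the difference.

If a symbol of receiver $i$ lies in $R$, it is still in the remainder at the end of round $f_i$. When all $f_i$ are equal, $R$ is thus a subset of the final remainder, and (b) follows.

For (a), let $m_s$ be the expected number of symbols in the remainder at the end of round $s$ that belong to receivers active in that round. Before the first round, put $m_s=0$. Each receiver has a symbol in the remainder with probability at most $\delta$. Since $\ln(1+\ee/7)<1/3$, part (c) of Lemma~\ref{lem:round} gives
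\[
m_s\le\tfrac13\Big(m_{s-1}+\delta\,|\{i:s_i=s\}|\Big)+\delta\sum_{i:s_i>s}\ln\big(1+2^{s_i-s}\big).
\]
The function $\kappa$ satisfies
\[
\kappa(u)\ge\tfrac13\kappa(u-1)+\tfrac13\one\{u=0\}+\one\{u<0\}\ln(1+2^{-u}).
\]
Indeed, this is an equality for $u>0$, it reads $2\ge5/3$ for $u=0$, and for $u<0$ it follows from $\ln(1+2^{|u|})\le4|u|/3$. By induction, $m_s\le\delta\sum_i\kappa(s-s_i)$. The left side of (a) is at most $m_s$.
\end{proof}

Letting all receivers finish together, and then applying Lemma~\ref{lem:thin} to what is left, gives the following estimate. Its second part is proved separately.

\begin{lemma}\label{lem:hit}
Let $\mu$ be a measure on $\cY$ of total mass $\delta\le1$ such that $\mu(\{y:T\subseteq y\})\le\zeta^T$ for every word $T$. Let $N$ be a Poisson array with intensities $t_i>0$. Then
\[
\pr{y\subseteq\supp N\text{ for some }y\in\supp\mu}\ \ge\ \delta\prod_{i=1}^k\big(1-\ee^{-t_i/21}\big).
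\]
For $k=2$, the constant $21$ can be replaced by $1$.
\end{lemma}

\begin{proof}
Let $H$ be the probability on the left. We may assume $\delta>0$.

\paragraph{Large intensities} Suppose first that all $t_i\ge14$, and put $r_i=\lfloor t_i/7\rfloor-1\ge1$. Let $Y$ equal $y$ with probability $\mu(y)$, and be empty with probability $1-\delta$. Apply Lemma~\ref{lem:schedule} with $f_i=0$ and $s_i=1-r_i$. The uncovered word $R$ is conditionally spread given the array, and
\[
\E|R|\le\delta\sum_i\kappa(r_i-1)=6\delta\sum_i3^{-r_i}.
\]
For each value of that array, apply Lemma~\ref{lem:thin} to the conditional law of $R$, with a further Poisson array of intensities $6$. Draw the coins and the new array conditionally on $R$ and the old array, independently of $Y$. The two arrays are then independent, and their total intensities are $7r_i+7\le t_i$. Given $Y$ and $R$, the new array covers $R$ with probability at least $(6/7)^{|R|}$. Since $R$ is empty when $Y$ is, Jensen's inequality and $\ln(7/6)\le1/6$ give
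\begin{equation}\label{eq:large}
H\ge\E\big[\one\{Y\ne\emptyset\}(6/7)^{|R|}\big]\ge\delta\,(6/7)^{\E|R|/\delta}\ge\delta\prod_i\big(1-3^{-r_i}\big).
\end{equation}

\paragraph{General intensities} Put $\beta_i=\min(1,t_i/14)$. Replace $\zeta$ by $\beta\zeta$, each $t_i$ by $t_i/\beta_i\ge14$, and $\mu$ by $(\prod_i\beta_i)\mu$. This preserves the hypotheses and the law of $N$. By \eqref{eq:large}, $H\ge\delta\prod_i\beta_i(1-3^{-r_i})$, where $r_i$ is computed from $t_i/\beta_i$. If $t_i<14$, the $i$th factor equals $t_i/21\ge1-\ee^{-t_i/21}$. Otherwise $t_i<7(r_i+2)\le21r_i$, and the factor is again at least $1-\ee^{-t_i/21}$.

\paragraph{Two receivers} Put $\theta_i=1-\ee^{-t_i}$. For $v\in\cY_1$ and $w\in\cY_2$, put $\sigma_{vw}=\mu(v,w)/(\zeta(v)\zeta(w))\in[0,1]$. By rounding $\mu$ down and passing to the limit, we may assume that every $\sigma_{vw}$ is a multiple of $1/Q$ for one integer $Q$.

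Split each $N(w)$ into independent Poisson variables $N(w,u)$ of equal mean, indexed by $u\in\mathbb Z_Q$. For $u'\in\mathbb Z_Q$, say that $(w,u)$ \emph{serves} $(v,u')$ if $u'-u\in\{0,\dots,Q\sigma_{vw}-1\}$. Let $F_{v,u'}=\ee^{-t_1}$ if $N(w,u)>0$ for some $(w,u)$ serving $(v,u')$, and let $F_{v,u'}=1$ otherwise. Averaging first over the entries of $N$ on $\cY_1$, we get
\[
1-H\le\E\prod_{v,u'}F_{v,u'}^{\,\zeta(v)/Q}\le\prod_{v,u'}\big(\E F_{v,u'}\big)^{\zeta(v)/Q}.
\]
The second step is Lemma~\ref{lem:finner}. It applies because the pairs served by $(w,u)$ have total exponent $\sum_v\zeta(v)\sigma_{vw}\le1$.

Let $\ell_v=\sum_w\mu(v,w)/\zeta(v)\le1$. Then $\E F_{v,u'}=\ee^{-t_1}+\theta_1\ee^{-t_2\ell_v}$. This is a log-convex function of $\ell_v$, with value $1$ at $0$ and value $1-\theta_1\theta_2$ at $1$. So it is at most $(1-\theta_1\theta_2)^{\ell_v}$. We conclude that $1-H\le(1-\theta_1\theta_2)^\delta\le1-\delta\theta_1\theta_2$.
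\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:meta}]
Let $\gamma$ be the claimed factor, and use the lists of Proposition~\ref{prop:erasure}. Say that $y$ is \emph{available} if $y_i$ occurs in list $i$ for every $i$. Fix $x$ and $F\subseteq\cY$. We claim that
\begin{equation}\label{eq:avail}
\pr{\text{some }y\in F\text{ is available}}\ge\gamma\,\tW(F|x).
\end{equation}
If the lists had independent Poisson lengths with means $M_i'$, this would be Lemma~\ref{lem:hit}, applied to the restriction of $\tW(\cdot|x)$ to $F$ with $t_i=M_i'/M_i$. Now fix all lists but list $i$, and let $b$ be the probability that one sample for list $i$ completes a member of $F$. The conditional probability of the event in \eqref{eq:avail} is $1-\ee^{-bM_i'}$ for Poisson length, and $1-(1-b)^{M_i'}$ for length $M_i'$. The latter is at least as large. Changing the lists one at a time proves \eqref{eq:avail}.

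By Lemma~\ref{lem:hall}, the sender has a rule for selecting an available word, or none, under which each $y$ is selected with probability $\gamma\tW(y|x)$. She sends the positions of the selected word, or arbitrary positions if there is none.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Put $r_i=\lceil\log(1/\eps_i)\rceil+6$. Fix $x$, let $Y\sim\tW(\cdot|x)$, and let $N$ be a Poisson array with intensities $7r_i+1$. For a coupling of $Y$ and $N$, write $p_i=\pr{Y_i\notin\supp N}$. Only the joint law of $Y$ and $\supp N$ matters, so the attainable vectors $(p_1,\dots,p_k)$ form a polytope.

Given weights $w_i>0$, apply Lemma~\ref{lem:schedule} with $f_i=\lceil\log w_i\rceil$ and $s_i=f_i-r_i+1$. Since $\sum_{u\in\mathbb Z}2^u\kappa(u)=12$ and $2^{s_i}\le4w_i2^{-r_i}$, the resulting coupling satisfies
\[
\sum_iw_ip_i\le\sum_{s\in\mathbb Z}2^s\sum_i\kappa(s-s_i)=12\sum_i2^{s_i}\le48\sum_iw_i2^{-r_i}.
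\]
As the weights were arbitrary, the separating hyperplane theorem yields a single coupling with $p_i\le48\cdot2^{-r_i}$ for all $i$.

The sender privately draws independent Poisson lengths $K_i$ with means $\Lambda_i=(7r_i+1)M_i$, and extends the shared lists with private samples if needed. She lets $N$ count the first $K_i$ entries of each list, and draws $Y$ given $N$. Receiver $i$ can be directed to $Y_i$ unless $Y_i\notin\supp N$ or $K_i>M_i'$. Since $M_i'\ge2\Lambda_i$, the Chernoff bound gives $\pr{K_i>M_i'}\le(\ee/4)^{\Lambda_i}\le2^{-r_i}$. The total failure probability is at most $49\cdot2^{-r_i}\le\eps_i$.
\end{proof}

\begin{corollary}\label{cor:ratio}
For all $W$, $\bM$ and $\bM'$,
\[
\suc^{\SR}(W,\bM')\ge\prod_{i=1}^k\Big(1-\ee^{-M_i'/(21M_i)}\Big)\,\suc^{\MC}(W,\bM),
\]
and $21$ can be replaced by $1$ when $k=2$. In particular, the ratio is at least $1-\eps$ whenever $M_i'\ge21M_i\ln(k/\eps)$ for all $i$.
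\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:meta} with \eqref{eq:min}, and use $(1-\eps/k)^k\ge1-\eps$.
\end{proof}

\subsection{Tightness}

We use a simple upper bound that holds even with common randomness. For any distribution of the input $x$,
\begin{equation}\label{eq:support}
\suc^{\CR}(W,\bM')\le\max_{\cY_i'\subseteq\cY_i,\ |\cY_i'|\le M_i'}\ \mathbb P_x\big[\cY_1'\times\dots\times\cY_k'\text{ meets }\supp W(\cdot|x)\big].
\end{equation}
To see this, note that the success probability on input $x$ is at most the probability that the output lies in $\supp W(\cdot|x)$. Once all randomness is fixed, receiver $i$ has at most $M_i'$ possible outputs. If $W$ is a product of single-receiver channels with independent inputs, the right side of \eqref{eq:support} is the product of the corresponding single-receiver bounds.

\begin{lemma}\label{lem:tight}
For all $\bM$, $\bM'$ and $\eta>0$, there is a channel $W$ with $\suc^{\MC}(W,\bM)=1$ and
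\[
\suc^{\SR}(W,\bM')\le\prod_{i=1}^k\Big[1-\Big(1-\frac1{M_i}\Big)^{M_i'}\Big]+\eta.
\]
\end{lemma}

\begin{proof}
Take the product of $k$ channels of the type used in~\cite{CLMW,OFB}. The $i$th one maps an $m$-element subset of $[mM_i]$ to a uniformly random element of that subset. The product is feasible for \eqref{eq:mc} with $\zeta\equiv1/m$. A uniformly random $m$-subset avoids $M_i'$ given symbols with probability tending to $(1-1/M_i)^{M_i'}$ as $m\to\infty$. Now apply \eqref{eq:support}.
\end{proof}

For $M_i\ge2$ we have
\[
(1-1/M_i)^{M_i'}\ge4^{-M_i'/M_i}\ge\ee^{-32M_i'/(21M_i)}.
\]
So the guarantee of Corollary~\ref{cor:ratio} at size $32\bM'$ is at least the best possible guarantee at size $\bM'$. The difference is five bits per receiver. For $k=2$, the constant $1$ cannot be lowered, as one sees by letting $M_i\to\infty$ with $M_i'/M_i$ fixed.

Finally, suppose that all $M_i$ equal $M\ge2$, all $M_i'$ equal $M'$, and $\eps\le1/2$. A ratio of $1-\eps$ for all channels requires $(1-4^{-M'/M})^k\ge1-\eps$, and hence $M'/M\ge\frac12\log(k/2\eps)$. The worst-case overhead is therefore $\log\log(k/\eps)+O(1)$ bits per receiver.

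\section{Hardness of approximation}

Lemma~\ref{lem:tight} concerns one particular relaxation. We now show that, unless $\mathrm P=\mathrm{NP}$, no efficiently computable bound gives a better ratio for large message sizes. A channel is specified by its table of rational probabilities.

\begin{proposition}\label{prop:hard}
Fix $\eps>0$.
\begin{enumerate}
\item[(a)] Fix $k\ge1$ and positive rationals $t_1,\dots,t_k$. Given $W$ and $\bM$, and with $M_i'=\lfloor t_iM_i\rfloor$, it is NP-hard to distinguish
\[
\suc^{\SR}(W,\bM)=1\qquad\text{from}\qquad\suc^{\SR}(W,\bM')\le\prod_{i=1}^k(1-\ee^{-t_i})+\eps.
\]
\item[(b)] Fix an integer $t\ge1$, and let $k=2$. Given $W$ and $\bM$, it is NP-hard to distinguish $\suc^{\CR}(W,\bM)=1$ from $\suc^{\CR}(W,t\bM)\le\eps$.
\end{enumerate}
\end{proposition}

A reduction from maximum coverage makes the bound \eqref{eq:support} small in the negative case. The difficulty lies in the positive case. A cover only lets the receiver output \emph{some} admissible symbol, whereas it must output one with a prescribed distribution, written down without knowing the cover. We get around this with graph coloring, where randomly permuting the colors hides the solution locally.

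\begin{proof}
Let $G=(V,E)$ be a $5$-regular graph and let $\ell$ be a constant. A \emph{label} of $u\in E^\ell$ assigns, in each of the $\ell$ coordinates, two distinct colors from $[3]$ to the endpoints of the edge. Call $w\in V^\ell$ \emph{incident} to $u$ if each of its coordinates is an endpoint of the corresponding edge. A label $a$ of $u$ then has a restriction $a|_w\in[3]^\ell$.

Consider the game in which a uniformly random incident pair $(u,w)$ is drawn. One player sees $u$ and answers a label $a$, the other sees $w$ and answers $b\in[3]^\ell$, and they win if $a|_w=b$. By Lemma~\ref{lem:color}, for any $\omega>0$ we can choose $\ell$ so that it is NP-hard to distinguish $3$-colorable graphs from graphs whose game has value at most $\omega$. We may take $\ell$ as large as we like.

Suppose that $G$ has a proper $3$-coloring. Permute its colors by $\ell$ independent uniform permutations, one for each coordinate. This gives every $u$ a label $a_u$ and every $w$ a color vector $b_w$. We have $a_u|_w=b_w$ for all incident pairs, and each $a_u$ is uniform over the $6^\ell$ labels of $u$.

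\paragraph{The channel for (a)} Start with $k=1$ and write $t=t_1$. Fix an integer $h\ge2$ and put $M=|E|^\ell$. An input is a tuple $x=(w,u_1,\dots,u_h,z)$, where $w$ is incident to every $u_j$ and $z$ is a map $[3]^\ell\to[h]$. The channel draws $b\in[3]^\ell$ uniformly and sets $j=z(b)$. It then draws a uniform label $a$ of $u_j$ subject to $a|_w=b$, and outputs $(u_j,a)$. For constant $\ell$ and $h$, its table can be written down in polynomial time.

\paragraph{Completeness} If $G$ is $3$-colorable, let the $\ell$ permutations be the shared randomness. The sender transmits $u=u_{z(b_w)}$, and the receiver outputs $(u,a_u)$. The vector $b_w$ is uniform. Given $b_w$, the label $a_u$ is uniform among those with restriction $b_w$. So the simulation is exact, and it uses $M$ messages.

\paragraph{Soundness} Suppose that the game has value at most $\omega$. Draw $w$ and $z$ uniformly, and draw $u_1,\dots,u_h$ independently and uniformly among the tuples incident to $w$. Each $(u_j,w)$ is then distributed as in the game. Fix a set $\cY'$ of at most $tM$ outputs, and put
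\[
\Lambda(u)=\{a:(u,a)\in\cY'\},\qquad A_j=\{a|_w:a\in\Lambda(u_j)\}.
\]
Since $u_j$ is uniform on $E^\ell$, we have $\E|\Lambda(u_j)|\le t$.

Fix a constant $K$. With probability at least $1-ht/K$, all the sets $\Lambda(u_j)$ have size at most $K$. For $j\ne j'$, we have
\[
\pr{A_j\cap A_{j'}\ne\emptyset,\ |\Lambda(u_j)|\le K,\ |\Lambda(u_{j'})|\le K}\le K^2\omega.
\]
Indeed, the first player can answer a random element of $\Lambda(u)$, while the second samples $u'$ incident to $w$ and answers the restriction of a random element of $\Lambda(u')$. This strategy wins with probability at least $K^{-2}$ times the left side. Thus $A_1,\dots,A_h$ are pairwise disjoint except with probability $ht/K+h^2K^2\omega$.

The set $\cY'$ meets $\supp W(\cdot|x)$ only if $z(b)=j$ for some $j$ and some $b\in A_j$. When the $A_j$ are disjoint, $z$ avoids this with probability $(1-1/h)^{\sum_j|A_j|}$, which is at least $(1-1/h)^{\sum_j|\Lambda(u_j)|}$. By Jensen's inequality, the right side of \eqref{eq:support} is at most
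\[
1-(1-1/h)^{ht}+ht/K+h^2K^2\omega.
\]
Choose $h$ large, then $K$ large, and then $\omega$ small. The bound becomes arbitrarily close to $1-\ee^{-t}$.

For general $k$, take the product of $k$ such channels, the $i$th built for $t_i$. In the positive case, simulate the factors independently. In the negative case, \eqref{eq:support} factorizes. This proves (a).

\paragraph{Part (b)} An input is now an incident pair $(u,w)$. The channel draws a uniform label $a$ of $u$, and outputs $(u,a)$ to the first receiver and $(w,a|_w)$ to the second. Put $\bM=(|E|^\ell,|V|^\ell)$. If $G$ is $3$-colorable, let all three parties share the permutations. The sender transmits $u$ and $w$, and the receivers output $(u,a_u)$ and $(w,b_w)$. This simulation is exact.

In the negative case, apply \eqref{eq:support} with a uniform incident pair. The sets $\cY_1'$ and $\cY_2'$ define lists of answers for each $u$ and each $w$. By regularity, both lists have expected size at most $t$. Answering with random list elements shows, as above, that the bound is at most $2t/K+K^2\omega$ for every $K$. This is at most $\eps$ for suitable $K$ and $\omega$.
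\end{proof}

Taking $k=1$ and $t_1=1$ in (a), we find that the ratio $1-\ee^{-1}$ of~\cite{OFB} is the exact threshold for polynomial-time approximation of $\suc^{\SR}$, unless $\mathrm P=\mathrm{NP}$. Part (b) explains why we assumed independent randomness. Under the same complexity assumption, the common-randomness model has no efficiently computable converse that is tight up to a constant ratio and a constant number of bits.

\section{Conclusion}

For classical broadcast channels with independent shared randomness, the meta-converse can be rounded receiver by receiver at a cost that does not depend on the number of receivers. The worst-case ratio is, up to five bits per receiver, that of unrelated point-to-point channels. For one receiver, the known ratio is also the best achievable in polynomial time unless $\mathrm P=\mathrm{NP}$.

Several questions remain. We expect that the constant $21$ in Proposition~\ref{prop:meta} can be replaced by $1$ for every $k$, but we have not proved this for any $k\ge3$. Doing so in Lemma~\ref{lem:hit} would give the optimal constant in the spread lemma for $k$-partite hypergraphs. We do not know whether the erasures in Proposition~\ref{prop:erasure} can be made exponentially unlikely while remaining independent. Our encoders are obtained from couplings, and we make no claim that they are efficient. For $k\ge2$ we also have no efficient algorithm for the value of \eqref{eq:mc}. Finally, all our arguments use classical outputs, and we leave quantum broadcast channels open.

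\begin{thebibliography}{99}
\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin and A.~V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. \emph{IEEE Trans. Inf. Theory} 48, 2002.
\bibitem{CLMW} T.~S. Cubitt, D.~Leung, W.~Matthews and A.~Winter. Zero-error channel capacity and simulation assisted by non-local correlations. \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem{CRBT} M.~X. Cao, N.~Ramakrishnan, M.~Berta and M.~Tomamichel. Channel simulation: finite blocklengths and broadcast channels. \emph{IEEE Trans. Inf. Theory} 70, 2024.
\bibitem{OFB} A.~Oufkir, O.~Fawzi and M.~Berta. Optimality of meta-converse for channel simulation. arXiv preprint, October 2024.
\bibitem{BF} S.~Barman and O.~Fawzi. Algorithmic aspects of optimal channel coding. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem{CGB} H.-C. Cheng, L.~Gao and M.~Berta. Quantum broadcast channel simulation via multipartite convex splitting. arXiv:2304.12056, 2023.
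\bibitem{LYV} J.~Liu, M.~H. Yassaee and S.~Verd\'u. Sharp bounds for mutual covering. \emph{IEEE Trans. Inf. Theory} 65, 2019.
\bibitem{Tal} M.~Talagrand. Are many small sets explicitly small? In \emph{Proc. STOC}, 2010.
\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.} 194, 2021.
\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.} 194, 2021.
\bibitem{Rao} A.~Rao. Coding for sunflowers. \emph{Discrete Analysis}, 2020.
\bibitem{Tao} T.~Tao. The sunflower lemma via Shannon entropy. Blog post, 2020.
\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun and I.~Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.
\bibitem{PP} J.~Park and H.~T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. \emph{Ann. of Math.} 199, 2024.
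\bibitem{Pham} H.~T. Pham. A sharp version of Talagrand's selector process conjecture and an application to rounding fractional covers. arXiv preprint, 2024.
\bibitem{Li} C.~Li. Preprint on $p$-spread measures and the fractional form of Talagrand's discrete convexity conjecture. Cited from memory; no result of it is used here.
\bibitem{LZ} E.~Lubetzky and Y.~Zhao. On replica symmetry of large deviations in random graphs. \emph{Random Structures Algorithms} 47, 2015.
\bibitem{Kahn} J.~Kahn. An entropy approach to the hard-core model on bipartite graphs. \emph{Combin. Probab. Comput.} 10, 2001.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem{Strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{Finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
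\bibitem{FHKS} U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz and A.~Srinivasan. Approximating the domatic number. \emph{SIAM J. Comput.} 32, 2002.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\end{thebibliography}

\appendix

\section{Lemmas}

The first lemma is the max-flow min-cut theorem in the form of Hall and Strassen.

\begin{lemma}[\cite{Strassen}]\label{lem:hall}
Let $\xi$ be a random variable with finitely many values, each of which makes some elements of a finite set $\mathcal Z$ available. Let $\nu$ be a measure on $\mathcal Z$ such that
\[
\nu(F)\le\pr{\text{some element of }F\text{ is available}}\qquad\forall F\subseteq\mathcal Z.
\]
Then there is a randomized rule that, given $\xi$, selects an available element or nothing, and selects each $z$ with probability $\nu(z)$.

In particular, let $A$ and $B$ be random subsets of a finite set. If $\pr{A\in\cD}\ge\pr{B\in\cD}$ for every family $\cD$ closed under taking subsets, then $A$ and $B$ can be coupled so that $A\subseteq B$.
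\end{lemma}

\begin{lemma}[\cite{Finner}]\label{lem:finner}
Let $\xi_1,\dots,\xi_n$ be independent. For finitely many indices $\alpha$, let $F_\alpha\ge0$ be a bounded function of $(\xi_j)_{j\in I_\alpha}$, and let $c_\alpha>0$. If $\sum_{\alpha:j\in I_\alpha}c_\alpha\le1$ for every $j$, then
\[
\E\prod_\alpha F_\alpha^{c_\alpha}\le\prod_\alpha(\E F_\alpha)^{c_\alpha}.
\]
\end{lemma}

\begin{lemma}[\cite{FHKS,Raz}]\label{lem:color}
There is $\eta>0$ such that it is NP-hard to distinguish $5$-regular graphs that are $3$-colorable from those in which every $3$-coloring leaves at least a fraction $\eta$ of the edges monochromatic. For graphs of the second kind, the game in the proof of Proposition~\ref{prop:hard} has value at most $1-\eta/2$ when $\ell=1$. By parallel repetition, it has value at most $(1-\eta')^\ell$ for every $\ell$, where $\eta'>0$ depends only on $\eta$.
\end{lemma}

\end{document}
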